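# SIGNED-EMA WITHOUT SIGN FIDELITY: ERROR FLOORS AND COMPLEXITY OF ANCHOR-GUIDED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-circuit training pairs fast, compressed gradients with delayed, uncompressed gradients from an anchor. The Signed-EMA rule of COMPASS (Anonymous, 2026) combines fast magnitudes with anchor signs. Its convergence theorem assumes that these signs are mostly correct at every step, almost surely. We remove this assumption. For a smooth objective, an unbiased bounded-variance anchor with any fixed delay, and weaker forms of the original conditions on the fast gradient, we prove a dimension-free bound for the same update. The bound also lowers the error floor: for blends below one half, the floor is zero whenever magnitudes are retained without additive error, however biased the fast directions are. The new floor is attained for every blend when the second-moment bound is not too restrictive. For a fixed blend below one half and small target errors below the floor of the fast directions, we prove a matching complexity lower bound. It holds in high dimension, for a large enough second-moment bound, against all bounded randomized methods that move only coordinates touched by the fast gradient. Finally, we analyze Signed-EMA followed by AdamW, with clipping, small weight decay, and blend at most one half. It needs no retention assumption and achieves an $O(T^{-1/4})$ rate in the $\ell_1$ gradient norm, up to the gradient on coordinates whose second moment lies below the stabilizer.

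## 1 INTRODUCTION

Compressing pipeline messages makes training over slow links affordable, but it biases the gradient. Two-circuit training (Ramasinghe et al., 2026) adds an anchor that computes uncompressed gradients at old checkpoints. In COMPASS (Anonymous, 2026), the anchor's gradient message consists of the signs of an exponential moving average (EMA). The trainer attaches these signs to its own gradient magnitudes and blends the result with its own gradient, which receives weight $\alpha$.

The convergence theorem for this *Signed-EMA* rule has three limitations. It assumes *sign fidelity*: the anchor's weighted sign-error rate stays below one half along every trajectory. This is a property of the run, and even Gaussian anchor noise violates it. Its error floor contains the directional bias of the codec for every $\alpha>0$, although the anchor is there to correct that bias. It also concerns a plain gradient step, while the system uses AdamW.

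We first prove convergence of the plain step without sign fidelity (Theorem 1). We use smoothness, an unbiased anchor with bounded variance, and averaged versions of the original conditions on the fast gradient. Delay, cadence, and EMA memory appear explicitly. The error floor has a threshold at $\alpha=1/2$, below which no condition on the fast directions is needed. A quadratic in two dimensions attains the floor, provided the fast gradient may have twice the energy of the true gradient (Proposition 3).

We then ask whether a better anchor message could give a better rate. For fixed $\alpha<1/2$, in the parameter range of Theorem 4, the gain is at most a constant factor. This holds for bounded methods that leave a coordinate unchanged until the fast gradient touches it, even if they receive anchor gradients in full precision.

Our last result concerns AdamW with clipping, small weight decay, and $\alpha\le 1/2$ (Theorem 5). Its normalization guarantees movement on each coordinate whose second moment is above the stabilizer. The fast gradients can then be arbitrary, and the only residual error is the gradient on the remaining coordinates.

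## 2 RELATED WORK

**Two-circuit training and biased gradients.** Ramasinghe et al. (2026) analyze a spectral correction under structural assumptions on its filter. Our direct baseline is Theorem 2 of Anonymous (2026), restated in Section 3. We know of no other analysis of Signed-EMA. Error floors and lower bounds for a single biased oracle are studied by Ajalloeian & Stich (2020) and Shyam & Bullins (2026). Chayti & Karimireddy (2022) combine cheap and accurate gradients under Hessian similarity, which we do not assume.

**Signs, momentum, and delay.** Analyses of sign methods bound the cost of wrong signs by the estimation error (Bernstein et al., 2018; Sun et al., 2023; Jiang et al., 2025). Cutkosky & Mehta (2020) split momentum error into averaged noise and drift. We use both ideas, versions of which also appear in Lemma 5 of Anonymous (2026). Zmushko et al. (2026) and Sadiev et al. (2026) treat delayed norm-constrained updates, including sign steps. In those methods the optimizer sets the step magnitudes, whereas here a biased second oracle sets them. Grafting (Agarwal et al., 2020), cautious optimizers (Liang et al., 2024), and Grams (Cao et al., 2024) recombine directions and magnitudes from one gradient stream. Li et al. (2025) give $\ell_1$ rates for AdamW with unbiased gradients and small weight decay.

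**Lower bounds.** We use the chain function of Carmon et al. (2020) and the randomly revealing oracle of Arjevani et al. (2023). Related arguments account for delay and computation time (Woodworth et al., 2018; Tyurin & Richtárik, 2023), and random sign vectors appear in the convex lower bounds of Diakonikolas & Guzmán (2020). Tao et al. (2026) prove tight $\ell_1$ bounds for the sign-momentum algorithm without delay. Our additional ingredient is a fast oracle that meets the retention conditions everywhere and reveals nothing about the next link of the chain.

## 3 PRELIMINARIES: SIGNED-EMA

Let $F:\mathbb R^d\to\mathbb R$, let $w_0$ be deterministic, and write $f_t=\nabla F(w_t)$. Unmarked norms are Euclidean, operations on vectors are coordinatewise, and $\operatorname{sign}(0)=1$.

The anchor has integer delay $K\ge0$, cadence $C\ge1$, and memory $B\ge1$. Its EMA decay is $\beta=1-1/B$. It initializes $M_0$ as the mean of $B$ noisy gradients at $w_0$, which takes the time of at most $K+CB$ steps. Appendix A.4 covers initialization from a single pass. With anchor errors $\zeta_j$, the average and the available signs are

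$$M_j=\beta M_{j-1}+(1-\beta)(f_{jC}+\zeta_j),\qquad s_t=\operatorname{sign}(M_{j(t)}),\qquad j(t)=\max\Big\{0,\Big\lfloor \frac{t-K}{C}\Big\rfloor\Big\}. \tag{1}$$

Given the fast gradient $g_t$, Signed-EMA and the plain step are

$$u_t=\alpha g_t+(1-\alpha)|g_t|\odot s_t,\qquad w_{t+1}=w_t-\eta u_t. \tag{2}$$

Each entry of $u_t$ equals $g_{t,i}$ or $(2\alpha-1)g_{t,i}$. Let $\vartheta\in[0,1]$ satisfy $\mathbb E\|u_t\|^2\le\vartheta^2\,\mathbb E\|g_t\|^2$ for all $t<T$. The value $\vartheta=1$ is always valid, as is the damping factor $\vartheta^2=1-4\alpha(1-\alpha)\nu$ of Anonymous (2026).

**Assumption 1 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $F(w_0)-\inf F\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Second moment).** $\mathbb E\|g_t\|^2\le G^2+A^2\,\mathbb E\|f_t\|^2$, where $G,A\ge0$ are not both zero.

**Assumption 3 (Direction retention).** $\mathbb E\langle f_t,g_t\rangle\ge r_d(\mathbb E\|f_t\|^2)$, where $r_d(X)=(1-\kappa)X-\delta$.

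**Assumption 4 (Magnitude retention).** $\mathbb E\langle |f_t|,|g_t|\rangle\ge r_m(\mathbb E\|f_t\|^2)$, where $r_m(X)=(1-\kappa_m)X-\delta_m$.

**Assumption 5 (Anchor noise).** The anchor errors, including the $B$ initial ones, form a martingale difference sequence, and each satisfies $\mathbb E\|\zeta\|^2\le\sigma^2$.

Here $\kappa,\kappa_m\in[0,1)$ and $\delta,\delta_m\ge0$. We allow $\delta=\infty$, which removes Assumption 3. The fast gradient may depend on the anchor's samples.

**The earlier bound.** Anonymous (2026) takes $A=0$ and imposes almost-sure conditional versions of Assumptions 3 and 4, which imply ours. That work also assumes sign fidelity. The field $s_t$ must be measurable with respect to the history $\mathcal F_t$ preceding the fast batch. The coordinates with $s_{t,i}\ne\operatorname{sign}(f_{t,i})$ must carry at most a fraction $\psi<1/2$ of $\sum_i|f_{t,i}|\,\mathbb E[|g_{t,i}|\mid\mathcal F_t]$, almost surely. Write

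$$\bar X=\frac1T\sum_{t<T}\mathbb E\|f_t\|^2,\qquad \alpha'=(1-\alpha)(1-2\psi).$$

The conclusion is

$$\mu_\alpha\bar X-\delta_\alpha\le\frac{\Delta}{\eta T}+\frac{L\eta\vartheta^2G^2}{2},\qquad \mu_\alpha=\alpha(1-\kappa)+\alpha'(1-\kappa_m),\quad \delta_\alpha=\alpha\delta+\alpha'\delta_m. \tag{3}$$

With nondegenerate Gaussian anchor noise, every sign of $M_0$ is wrong with positive probability. Sign fidelity then fails at the first step unless its weights vanish.

## 4 ANALYSIS

### 4.1 Convergence without Sign Fidelity

We measure the descent guaranteed by the two retention conditions through

$$\Phi_\psi(X)=\inf\{\alpha P+\alpha' Z:\ P\ge r_d(X),\ Z\ge r_m(X),\ |P|\le Z\},\qquad \Phi=\Phi_0.$$

The constraint $|P|\le Z$ records that a wrong direction cannot cost more than its magnitude. Let $X_d=\delta/(1-\kappa)$ and $X_m=\delta_m/(1-\kappa_m)$, and define the floor

$$X_\alpha=\begin{cases}\min\{X_d,X_m\},&\alpha<1/2,\\[4pt] \min\Big\{X_d,\ \dfrac{\alpha\delta+(1-\alpha)\delta_m}{\alpha(1-\kappa)+(1-\alpha)(1-\kappa_m)}\Big\},&\alpha\ge1/2.\end{cases}$$

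By Lemma 7, $\Phi(X)>0$ for $X>X_\alpha$, and $\Phi\ge(1-2\alpha)r_m$ for $\alpha<1/2$. Appendix A contains the proofs for this subsection.

**Theorem 1.** *Let $\alpha\in[0,1]$, $\eta>0$, and $T\ge1$. Suppose the iterates of Eq. (2) satisfy Assumptions 1–4, and put $\bar G^2=G^2+A^2\bar X$.*

*(a) If the signs follow Eq. (1) and Assumption 5 holds, then, with $\tau=K+CB-1$,*

$$\Phi(\bar X)\le\frac{\Delta}{\eta T}+\frac{L\eta\vartheta^2\bar G^2}{2}+2(1-\alpha)\,\bar G\Big(\frac{\sigma}{\sqrt B}+L\eta\tau\vartheta\bar G\Big). \tag{4}$$

*(b) If instead $s_t$ is any sign field with sign fidelity $\psi$, then $\Phi_\psi(\bar X)\le\Delta/(\eta T)+L\eta\vartheta^2\bar G^2/2$.*

Part (a) is our main result. Part (b) implies Eq. (3), because $\Phi_\psi(X)\ge\mu_\alpha X-\delta_\alpha$.

**Corollary 2.** *In the setting of Theorem 1(a), let $\epsilon^2>X_\alpha$, $G_\epsilon^2=G^2+A^2\epsilon^2$, and $0<\rho\le\Phi(\epsilon^2)/G_\epsilon$. Choose*

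$$B=\max\{1,\lceil64\sigma^2/\rho^2\rceil\},\qquad \eta=\frac{\rho}{8L(K+CB)G_\epsilon}.$$

*Then $\bar X\le\epsilon^2$ whenever*

$$T\ge\frac{32L\Delta(K+CB)}{\rho^2}=O\Big(\frac{L\Delta(K+C)}{\rho^2}+\frac{L\Delta C\sigma^2}{\rho^4}\Big). \tag{5}$$

**Proposition 3 (The floor is attained).** *Fix $\alpha\in[0,1]$ and the constants in Assumptions 2–4. Let $X$ be finite, with $0<X\le X_\alpha$ and $G^2+A^2X\ge2X$. There are a convex quadratic on $\mathbb R^2$, a noiseless anchor, and deterministic fast gradients satisfying these assumptions such that $\|f_t\|^2=X$ for all $t$, for every choice of $\eta,K,C,B$.*

These results have two consequences. First, they lower the floor. The earlier floor $\delta_\alpha/\mu_\alpha$ is a weighted mean of $X_d$ and $X_m$. For $0<\alpha<1/2$ it is replaced by their minimum, which is strictly smaller unless they coincide. If $\delta_m=0<\delta$, our floor is zero for $\alpha<1/2$ and jumps to a positive value at $\alpha=1/2$. Both blends adopted in COMPASS, $0.1$ and $0.25$, lie below this threshold.

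Second, they give the cost of the anchor. Delay enters only the first term of Eq. (5) and does not multiply the noise term. Table 1 lists four cases with zero floor. The rate $T^{-1/2}$ of the earlier theorem survives if the anchor is noiseless or if $G=0$. In the remaining case the rate is $T^{-1/4}$, and we show next that this loss is necessary.

Table 1: Rates for $\bar X$ from Corollary 2, with fixed $\alpha<1/2$, $\delta_m=0$, and no direction retention.

| Fast second moment | $\sigma=0$ | $\sigma>0$ |
|---|---|---|
| Bounded ($A=0$) | $T^{-1/2}$ | $T^{-1/4}$ |
| Proportional ($G=0$) | $T^{-1}$ | $T^{-1/2}$ |

### 4.2 A Matching Lower Bound

A *two-circuit method* is a randomized rule, defined in every dimension, that starts at $w_0=0$. At step $t$ it chooses an iterate $w_t$ and, if $C$ divides $t$, an anchor query point. It may use the fast gradients at all earlier iterates and the full-precision anchor answers to queries made at steps up to $t-\max\{K,1\}$.

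The method has *radius* $R$ if all points it chooses have norm at most $R$. It is *support-respecting* if each coordinate of the iterate stays at zero as long as all fast gradients have vanished in that coordinate. This class allows any sign rule, blend schedule, momentum, diagonal preconditioner, or weight forecast.

**Theorem 4.** *There is a universal $c>0$ with the following property. Fix $K$, $C$, and the constants in Assumptions 1–5. Suppose that*

$$X_m<\epsilon^2\le\min\{X_d/2,\ 10^{-6}L\Delta\},\qquad\text{and}\qquad G^2\ge L\Delta\ \text{ or }\ A\ge10^3 .$$

*Put $\rho_m=r_m(\epsilon^2)/G_\epsilon$. For every $R$ and every support-respecting method of radius $R$, there is an instance in some finite dimension that satisfies Assumptions 1–5 and has $\mathbb E\|f_t\|^2>\epsilon^2$ for all*

$$t<c\Big(\frac{L\Delta(K+C)}{\rho_m^2}+\frac{L\Delta C\sigma^2}{\rho_m^4}\Big).$$

*If the method uses fast gradients only through $|g_t|$, the condition $\epsilon^2\le X_d/2$ can be replaced by $(\kappa,\delta)=(\kappa_m,\delta_m)$.*

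Appendix B gives the proof. The fast gradients in these instances are deterministic and have norm at most $(G^2+A^2L\Delta)^{1/2}$. Over the stated horizon, Eq. (2) with any dimension-independent step sizes therefore stays in a fixed ball, and the theorem applies to it.

For $\alpha<1/2$, Corollary 2 permits $\rho=(1-2\alpha)\rho_m$. In the range of Theorem 4, the two bounds thus agree up to a factor depending only on $\alpha$, even when initialization time is counted. The last clause covers $\alpha=0$ with $A=\delta=\delta_m=0$. There, no sign rule based on a noisy anchor and the fast magnitudes can guarantee the rate $T^{-1/2}$ that Eq. (3) gives under sign fidelity.

### 4.3 Extension to AdamW

For $\alpha\le1/2$, the corrected gradient never opposes the anchor. Clipping at level $\Gamma$, by norm or by coordinate, preserves this property. The optimizer input therefore satisfies

$$u_t=|u_t|\odot s_t,\qquad\|u_t\|_\infty\le\Gamma. \tag{6}$$

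AdamW (Loshchilov & Hutter, 2019), with bias correction, stabilizer $\gamma\in(0,\Gamma]$, and weight decay $\lambda\ge0$, computes

$$\hat m_t=\frac{\sum_{k=0}^t\beta_1^ku_{t-k}}{\sum_{k=0}^t\beta_1^k},\qquad \hat v_t=\frac{\sum_{k=0}^t\beta_2^ku_{t-k}^2}{\sum_{k=0}^t\beta_2^k},\qquad w_{t+1}=(1-\eta\lambda)w_t-\eta\frac{\hat m_t}{\sqrt{\hat v_t}+\gamma}.$$

We assume $0\le\beta_1<\sqrt{\beta_2}<1$ and define constants that depend only on the optimizer:

$$q=\frac{\beta_1}{\sqrt{\beta_2}},\quad N=\Big\lceil\frac{\log(2\Gamma^2/\gamma^2)}{1-\beta_2}\Big\rceil,\quad V=\frac1{(1-q)\sqrt{1-\beta_2}},\quad V_0=\frac{1-\beta_1}{3N},\quad\chi=\frac V{V_0}.$$

Call coordinate $i$ *active* at step $t$ if $\hat v_{t,i}\ge\gamma^2$. Let $\bar Y=\frac1T\sum_{t<T}\mathbb E\|f_t\|_1$, and let $\bar Y_{\rm off}$ be the same average restricted to inactive coordinates.

**Assumption 6 ($\ell_\infty$ geometry).** $\|\nabla F(w)-\nabla F(w')\|_1\le L_\infty\|w-w'\|_\infty$ and $F(w_0)-\inf F\le\Delta$. The anchor errors form a martingale difference sequence whose $i$th coordinates have second moment at most $\sigma_i^2$, with $\sum_i\sigma_i\le\varsigma$.

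**Theorem 5.** *Suppose Assumption 6 holds, the signs follow Eq. (1), and $u_t$ is any random sequence satisfying Eq. (6). If $\lambda(\|w_0\|_\infty+\eta VT)\le V_0/2$, then the AdamW iterates satisfy*

$$\bar Y\le2\bar Y_{\rm off}+\frac{2\Delta}{V_0\eta T}+\frac{4\chi\varsigma}{\sqrt B}+8\chi VL_\infty\eta\tau',\qquad\tau'=\tau+N+\frac1{1-q}. \tag{7}$$

*In particular, under the same condition on $\lambda$, we have $\bar Y\le2\bar Y_{\rm off}+\epsilon$ for*

$$B=\max\{1,\lceil(12\chi\varsigma/\epsilon)^2\rceil\},\qquad \eta=\frac{\epsilon}{24\chi VL_\infty\tau'},\qquad T\ge\frac{144\chi^2L_\infty\Delta\tau'}{\epsilon^2}.$$

Appendix C gives the proof. Neither retention nor sign fidelity is used. If all coordinates are active, there is no floor, and the range $\Gamma/\gamma$ enters only through its logarithm. Some residual term is unavoidable, since for $\lambda=0$ a coordinate that always receives zero never moves. For fixed optimizer constants, the number of steps has optimal order.

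**Proposition 6.** *Let $\epsilon^2\le10^{-6}L_\infty\Delta$. For every two-circuit method whose points lie in an $\ell_\infty$ ball of dimension-independent radius, there is an instance satisfying Assumption 6, with $g_t=\Gamma\mathbf 1$, on which $\mathbb E\|f_t\|_1>\epsilon$ for all $t<cL_\infty\Delta\,[(K+C)\epsilon^{-2}+C\varsigma^2\epsilon^{-4}]$. Here $c>0$ is universal.*

With coordinatewise clipping and $(1-2\alpha)\Gamma\ge\gamma$, every coordinate of this instance is active.

## 5 CONCLUSION

Signed-EMA does not need an assumption on its sign errors when the anchor is unbiased with bounded variance. Under the moment and retention conditions, the plain step reaches the floor $X_\alpha$. For fixed $\alpha<1/2$, its complexity is optimal in the class and range of Theorem 4. With AdamW, clipping, small weight decay, and $\alpha\le1/2$, retention can be replaced by a residual on inactive coordinates.

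These are worst-case guarantees for a fixed objective. They do not show that two circuits outperform an anchor that optimizes alone, and they do not cover data-parallel synchronization or the changing objectives of reinforcement learning. The constants in Theorem 5 are not optimized and are large at default AdamW settings.

## 6 AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## A CONVERGENCE ANALYSIS OF THE PLAIN STEP

### A.1 Setup

Let $D_t=M_{j(t)}-f_t$ be the anchor discrepancy. For a random sequence $a$, write $\|a\|_T^2=\frac1T\sum_{t<T}\mathbb E\|a_t\|^2$. Since $\|f_{t+1}\|\le\|f_t\|+L\eta\|g_t\|$, Assumption 2 shows by induction that all second moments below are finite. We use $0^0=1$.

### A.2 Lemmas

**Lemma 7 (Guaranteed descent).** *For finite $\delta$,*

$$\Phi_\psi(X)\ge\mu_\alpha X-\delta_\alpha\qquad\text{and}\qquad\Phi_\psi(X)\ge(\alpha+\alpha')r_d(X).$$

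*For any $\delta\le\infty$, we have $\Phi_\psi(X)\ge(\alpha'-\alpha)r_m(X)$ if $\alpha\le\alpha'$, and $\Phi_\psi(cX)\ge c\,\Phi_\psi(X)$ if $c\ge1$. Consequently, $\Phi(X)>0$ for $X>X_\alpha$.*

*Proof.* Let $(P,Z)$ be feasible. The first bound follows from $P\ge r_d(X)$ and $Z\ge r_m(X)$. The second follows from $Z\ge P\ge r_d(X)$. The third follows from $P\ge-Z$ and $Z\ge r_m(X)$. For $c\ge1$, both retention functions satisfy $r(cX)\ge c\,r(X)$. Thus $(P,Z)/c$ is feasible at $X$ whenever $(P,Z)$ is feasible at $cX$, which gives the fourth bound. For $\psi=0$ we have $\alpha'=1-\alpha$, and one of the first three bounds is positive when $X>X_\alpha$. □

**Lemma 8 (Cost of a wrong sign).** *For real $f$ and $M$, $f\operatorname{sign}(M)\ge|f|-2|M-f|$.*

*Proof.* If the signs agree, the left side is $|f|$. Otherwise it is $-|f|$, and $|f|\le|M-f|$. □

**Lemma 9 (Anchor discrepancy).** *Let $\Xi_0=M_0-f_0$ and $\Xi_j=\beta\Xi_{j-1}+\zeta_j/B$. In any norm, on every trajectory,*

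$$\|D_t\|\le\|\Xi_{j(t)}\|+\sum_{l=1}^t\beta^{j(l)}\|f_{t-l+1}-f_{t-l}\|,\qquad\sum_{l\ge1}\beta^{j(l)}=\tau. \tag{8}$$

*Assumption 5 gives $\mathbb E\|\Xi_j\|_2^2\le\sigma^2/B$, and Assumption 6 gives $\mathbb E\|\Xi_j\|_1\le\varsigma/\sqrt B$.*

*Proof.* Put $j=j(t)$. Expanding the EMA gives

$$D_t=\Xi_j+\sum_{k=0}^j\pi_k(f_{kC}-f_t),\qquad\pi_0=\beta^j,\quad\pi_k=(1-\beta)\beta^{j-k}\ \ (k\ge1).$$

Write each difference as a sum of one-step increments. The increment $f_{t-l+1}-f_{t-l}$ occurs for those $k\le j$ with $kC\le t-l$. If $k_0$ is the largest such index, its total weight is $\sum_{k\le k_0}\pi_k=\beta^{j-k_0}$.

Since $t-jC\le K+C-1$, we have $(j-k_0)C\ge l-K-C+1$. The nonnegative integer $j-k_0$ is therefore at least $j(l)$, which proves the inequality in Eq. (8). Among the indices $l\ge1$, the value $j(l)=0$ occurs $K+C-1$ times and each positive value occurs $C$ times. The weights thus sum to $K+C-1+C(B-1)=\tau$.

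Martingale differences are orthogonal. Hence $\mathbb E\|\Xi_0\|_2^2\le\sigma^2/B$ and, by induction,

$$\mathbb E\|\Xi_j\|_2^2\le(\beta^2+1-\beta)\sigma^2/B\le\sigma^2/B.$$

The same argument in one coordinate gives $\mathbb E|\Xi_{j,i}|\le\sigma_i/\sqrt B$. Summing over $i$ proves the last claim. □

### A.3 Main result

*Proof of Theorem 1.* Define

$$P=\frac1T\sum_{t<T}\mathbb E\langle f_t,g_t\rangle,\qquad Z=\frac1T\sum_{t<T}\mathbb E\langle|f_t|,|g_t|\rangle,\qquad I=\frac1T\sum_{t<T}\mathbb E\langle f_t,u_t\rangle.$$

The functions $r_d$ and $r_m$ are affine, so $P\ge r_d(\bar X)$ and $Z\ge r_m(\bar X)$. Also $|P|\le Z$, and $(P,Z)$ is feasible at $\bar X$. Assumption 2 gives $\|g\|_T\le\bar G$ and $\|u\|_T\le\vartheta\bar G$. Summing the smoothness inequality $F(w_{t+1})\le F(w_t)-\eta\langle f_t,u_t\rangle+L\eta^2\|u_t\|^2/2$ yields

$$I\le\frac\Delta{\eta T}+\frac{L\eta\vartheta^2\bar G^2}2. \tag{9}$$

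For part (a), apply Lemma 8 in each coordinate, multiply by $|g_{t,i}|$, and use Cauchy–Schwarz:

$$I\ge\alpha P+(1-\alpha)Z-2(1-\alpha)\|D\|_T\|g\|_T\ge\Phi(\bar X)-2(1-\alpha)\|D\|_T\,\bar G. \tag{10}$$

In Eq. (8), the $l$th increment has norm at most $L\eta\|u_{t-l}\|$. Delaying a sequence and padding it with zeros cannot increase $\|\cdot\|_T$. Minkowski's inequality therefore gives

$$\|D\|_T\le\frac\sigma{\sqrt B}+L\eta\tau\|u\|_T\le\frac\sigma{\sqrt B}+L\eta\tau\vartheta\bar G.$$

Together with Eqs. (9) and (10), this proves Eq. (4).

For part (b), conditioning on $\mathcal F_t$ and using sign fidelity gives $\mathbb E\langle f_t,|g_t|\odot s_t\rangle\ge(1-2\psi)\mathbb E\langle|f_t|,|g_t|\rangle$. Thus $I\ge\alpha P+\alpha'Z\ge\Phi_\psi(\bar X)$, and Eq. (9) completes the proof. □

*Proof of Corollary 2.* Suppose $\bar X=c\epsilon^2$ with $c>1$. Then $\bar G^2\le cG_\epsilon^2$ and $\bar G\le cG_\epsilon$. Since $1/2+2\tau\le2(K+CB)$, the right side of Eq. (4) is at most

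$$c\Big[\frac\Delta{\eta T}+\frac{2\sigma G_\epsilon}{\sqrt B}+2L\eta(K+CB)G_\epsilon^2\Big].$$

Each term in brackets is at most $\rho G_\epsilon/4$. By Lemma 7, the left side of Eq. (4) is at least $c\,\Phi(\epsilon^2)\ge c\rho G_\epsilon$. This is a contradiction. □

*Proof of Proposition 3.* Let $F(w)=\frac L4\langle\mathbf 1,w\rangle^2$, and choose $w_0$ with $f_0=(a,a)$, where $a=\sqrt{X/2}$. If $X\le\min\{X_d,X_m\}$, the choice $g_t=0$ satisfies the assumptions and the iterate never moves.

Otherwise $\alpha\ge1/2$, $r_m(X)>0$, and $\alpha r_d(X)+(1-\alpha)r_m(X)\le0$. Set

$$g_t=\frac{r_m(X)}{2\alpha a}\,(2\alpha-1,\,-1).$$

While the gradient equals $(a,a)$, the anchor signs are $(1,1)$ and $u_t$ is a multiple of $(1,-1)$. Such a step leaves the gradient unchanged, so $f_t=(a,a)$ for all $t$. The assumptions hold because

$$\langle|f_t|,|g_t|\rangle=r_m(X),\qquad\langle f_t,g_t\rangle=-\frac{1-\alpha}\alpha r_m(X)\ge r_d(X),\qquad\|g_t\|^2\le\frac{r_m(X)^2}{a^2}\le2X.\qquad\square$$

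### A.4 Interpretation

**Why one half.** For $\alpha<1/2$, a coordinate moves in the anchor's direction by at least $\eta(1-2\alpha)|g_{t,i}|$. At $\alpha=1/2$, a fast gradient of the opposite sign can cancel the step, and above $1/2$ it can reverse it. Proposition 3 balances this effect against a correct coordinate.

**Initialization and weight refresh.** If $M_0$ is a single anchor gradient, the induction in Lemma 9 gives $\mathbb E\|\Xi_j\|^2\le\sigma^2(\beta^j+1/B)$. Eq. (4) then holds with $1/B$ replaced by $1/B+(K+CB)/T$. If the anchor uses reconstructed weights within root-mean-square distance $e$ of each checkpoint, Minkowski's inequality adds $Le$ to $\sigma/\sqrt B$.

## B LOWER BOUNDS

### B.1 Setup

Let $\Psi(s)=0$ for $s\le1/2$ and $\Psi(s)=\exp(1-(2s-1)^{-2})$ otherwise. Let $\Upsilon(s)=\int_{-\infty}^s\exp((1-r^2)/2)\,dr$. The chain function on $\mathbb R^n$ is

$$H(z)=-\Psi(1)\Upsilon(z_1)+\sum_{j=2}^n\big[\Psi(-z_{j-1})\Upsilon(-z_j)-\Psi(z_{j-1})\Upsilon(z_j)\big].$$

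We use four published facts (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2):

- $H(0)-\inf H\le12n$.
- $\nabla H$ is $152$-Lipschitz.
- $\|\nabla H(z)\|_\infty\le23$ for all $z$.
- $\|\nabla H(z)\|_\infty>1$ whenever $|z_n|<1$.

Let $k=k(z)$ be the largest index with $|z_k|>1/2$, or zero if there is none. The terms of $H$ with $j\ge k+2$ have zero gradient at $z$. Thus $\nabla H(z)$ is supported on the first $k+1$ coordinates and is determined by $z_1,\dots,z_{k+1}$.

Split $\nabla H=h+e$, where $h$ keeps the coordinates $j\le k-1$. Since $\partial_jH$ involves only $z_{j-1},z_j,z_{j+1}$, the vector $h(z)$ is determined by $z_1,\dots,z_k$. The remainder has at most two nonzero entries, so $\|e\|_1\le46$ and $\|e\|^2\le1058$.

Draw independent uniform vectors $\xi_1,\dots,\xi_n\in\{\pm1\}^m$. Index $d=2^nm$ coordinates by $(\omega,l)\in\{\pm1\}^n\times\{1,\dots,m\}$, and define the $d\times n$ matrix

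$$U_{(\omega,l),j}=\omega_j\xi_{j,l}/\sqrt d.$$

For every draw, $U^\top U=I$ and $U^\top\mathbf 1=0$. Every vector in the range of $U$ has opposite entries at $(\omega,l)$ and $(-\omega,l)$.

Given a scale $\varrho>0$, set

$$n=\Big\lfloor\frac{L\Delta}{10^4\varrho^2}\Big\rfloor,\qquad\Lambda=\frac{152\varrho}L,\qquad z(x)=\frac{U^\top x}\Lambda,\qquad J(x)=\varrho\Lambda H(z(x)).$$

Then $\nabla J=\varrho U\nabla H$ is $L$-Lipschitz, $J(0)-\inf J\le\Delta/5$, and $\|\nabla J\|^2\le529n\varrho^2\le0.053L\Delta$. If $k(z(x))<n$, some column of $U$ has inner product with $\nabla J(x)$ exceeding $\varrho$ in absolute value. Its entries are $\pm d^{-1/2}$, so

$$\|\nabla J(x)\|\ge\|\nabla J(x)\|_1/\sqrt d>\varrho\qquad\text{if }k(z(x))<n. \tag{11}$$

The anchor returns $\varrho U(h+be/p)$, evaluated at $z(x)$. Here $b$ is a fresh Bernoulli($p$) coin and $1/p=1+\sigma^2/(46\varrho)^2$. This estimate is unbiased. Since $\|Ue\|_\infty\le46/\sqrt d$, each coordinate has variance at most $\sigma^2/d$.

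### B.2 Lemma

**Lemma 10 (Slow progress).** *Let $n\ge8$ and $T_0=\lfloor n\max\{K,C/(8p)\}\rfloor$. Run a two-circuit method of radius $R$ with this anchor and with a fast oracle that returns a fixed function of $Uh(z(x))$. For large enough $m$, there is a choice of $\xi_1,\dots,\xi_n$ such that, with probability at least $1-1/n$, every iterate with $t<T_0$ has $k(z(x_t))<n$.*

*Proof.* Put $K'=\max\{K,1\}$ and call a query successful if its coin equals one. Let $S_0=0$, and let $S_{i+1}$ be $K'$ plus the time of the first successful query at or after $S_i$. Define $\ell(t)=\max\{i:S_i\le t\}$. These quantities depend only on the coins.

Consider a modified run in which both oracles, at step $t$, first clip every $z_j$ with $j>\ell(t)$ to $[-1/2,1/2]$. Fix the coins and the method's random seed. We claim that the points chosen at step $t$ of this run depend only on the $\xi_j$ with $j\le\ell(t)$.

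This holds at $t=0$. Suppose it holds through step $t$. After clipping, $k\le\ell(t)$. A fast answer or an unsuccessful anchor answer at step $t$ therefore depends only on the same vectors $\xi_j$. A successful answer may also depend on $\xi_{\ell(t)+1}$, but it cannot be used before step $t+K'\ge S_{\ell(t)+1}$. The same statements apply to all earlier answers, so the claim holds at step $t+1$.

Let $x$ be a point chosen at step $t$, and let $j>\ell(t)$. Then $x$ is independent of $\xi_j$, and

$$\Lambda z_j(x)=\sum_l\xi_{j,l}c_l,\qquad c_l=\frac1{\sqrt d}\sum_\omega\omega_jx_{(\omega,l)},\qquad\sum_lc_l^2\le\frac{R^2}m,$$

where the last bound is Cauchy–Schwarz. Hoeffding's inequality gives $\Pr(|z_j(x)|>1/2)\le2\exp(-m\Lambda^2/(8R^2))$. There are at most $2nT_0$ such pairs $(x,j)$ before step $T_0$. For large $m$, with probability at least $1-1/(2n)$, clipping never changes a value. On this event the modified and true runs coincide, and $k(z(x_t))\le\ell(t)$ for all $t<T_0$.

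It remains to bound $\ell(T_0-1)$. If $K\ge C/(8p)$, then $S_n\ge nK=T_0$, so $\ell(T_0-1)<n$. Otherwise, the number of successful queries before $T_0$ is binomial, with mean and variance at most $p(T_0/C+1)\le n/4$. The event $\ell(T_0-1)\ge n$ requires $n$ successes. By Chebyshev's inequality, its probability is at most $4/(9n)$.

The total failure probability is at most $1/n$. Averaging over $\xi_1,\dots,\xi_n$ gives a fixed choice with the same guarantee. □

For a universal $c'>0$, the horizon in this lemma satisfies

$$T_0\ge c'\frac{L\Delta}{\varrho^2}\Big(K+C+\frac{C\sigma^2}{\varrho^2}\Big). \tag{12}$$

### B.3 Main result

*Proof of Theorem 4.* Take $\varrho=8\rho_m$. Either condition on $G$ or $A$ implies $G_\epsilon\ge10^3\epsilon$. Since $r_m(\epsilon^2)\le\epsilon^2$,

$$\varrho\le0.008\,\epsilon\le8\cdot10^{-6}G_\epsilon,\qquad n\ge50\epsilon^2/\varrho^2\ge8. \tag{13}$$

Add one coordinate $y$ and set

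$$F(x,y)=J(x)+\frac{\epsilon^2}L\sin\frac{Ly}\epsilon.$$

Assumption 1 holds. The anchor appends the exact derivative in $y$, so Assumption 5 holds. At every point, $X=\|\nabla F\|^2\le L\Delta/6$, and hence $G^2+A^2X\ge6X$.

Write $v=\varrho Uh(z(x))$. Define the fast gradient by

$$g(x,y)=\Big(2v+\frac{G_\epsilon}{2\sqrt d}\mathbf 1,\ 0\Big)\qquad\text{if }y=0\text{ and }k(z(x))<n, \tag{14}$$

and by $g=\nabla F$ elsewhere. We check Assumptions 2–4 pointwise. They hold where $g=\nabla F$. Where Eq. (14) applies,

$$X=\epsilon^2+\|v\|^2+\varrho^2\|e\|^2,\qquad\varrho^2\|e\|^2\le1058\varrho^2\le\min\{\epsilon^2,\ G_\epsilon\varrho/8\},$$

by Eq. (13).

*Second moment.* Since $v\perp\mathbf 1$ and $X\ge\epsilon^2$,

$$\|g\|^2=4\|v\|^2+G_\epsilon^2/4\le\big(\tfrac23+\tfrac14\big)(G^2+A^2X).$$

*Direction.* We have $\langle\nabla F,g\rangle=2\|v\|^2$. Also $X\le\|v\|^2+2\epsilon^2\le\|v\|^2+X_d$, so $r_d(X)\le\|v\|^2$.

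*Magnitude.* Let $Z=\langle|\nabla F|,|g|\rangle$. Then $Z\ge\langle\nabla F,g\rangle=2\|v\|^2$. Pair the coordinates $(\omega,l)$ and $(-\omega,l)$, and use $|a+a'|+|-a+a'|\ge2a'$. With Eq. (11), this gives

$$Z\ge\frac{G_\epsilon}{2\sqrt d}\|\nabla J\|_1\ge\frac{G_\epsilon\varrho}2.$$

Average the two lower bounds on $Z$ and use $G_\epsilon\varrho/8=r_m(\epsilon^2)$:

$$Z\ge\|v\|^2+\frac{G_\epsilon\varrho}4\ge r_m(\epsilon^2)+(X-\epsilon^2)\ge r_m(X).$$

Now apply Lemma 10 to the fast oracle that uses the formula in Eq. (14) at every point, treating $y$ as internal state of the method. Its last coordinate is always zero, so a support-respecting method keeps $y_t=0$. On the event of the lemma, this run coincides with the run on our instance for $t<T_0$. On that event, $\|f_t\|^2>\epsilon^2+\varrho^2$ by Eq. (11). Therefore

$$\mathbb E\|f_t\|^2\ge(1-1/n)(\epsilon^2+\varrho^2)\ge\epsilon^2+\varrho^2-2\epsilon^2/n>\epsilon^2.$$

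Eq. (12) gives the stated horizon.

The condition $\epsilon^2\le X_d/2$ was used only for direction retention. For the last clause, replace $g$ by $|g|\odot\operatorname{sign}(\nabla F)$. The run is unchanged, and Assumption 3 now holds with constants $(\kappa_m,\delta_m)$. □

*Proof of Proposition 6.* Use Appendix B.1 with $L=L_\infty$, $\sigma=\varsigma$, and $\varrho=2\epsilon$, so that $n\ge25$. Set $F(w)=J(x)$ with $x=w/\sqrt d$, and divide the anchor's answer by $\sqrt d$. Then

$$\|\nabla F(w)-\nabla F(w')\|_1\le\|\nabla J(x)-\nabla J(x')\|\le L_\infty\|x-x'\|\le L_\infty\|w-w'\|_\infty.$$

Each noise coordinate has standard deviation at most $\varsigma/d$, so Assumption 6 holds. Since $\|x\|\le\|w\|_\infty$, Lemma 10 applies with the constant fast oracle. By Eq. (11), $\mathbb E\|f_t\|_1\ge(1-1/n)2\epsilon>\epsilon$ for $t<T_0$. Eq. (12) completes the proof. □

## C CONVERGENCE ANALYSIS WITH ADAMW

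### C.1 Setup

By Eq. (6), the AdamW direction is a nonnegative combination of past anchor signs:

$$p_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\gamma}=\sum_{k=0}^tc_{t,k}\odot s_{t-k},\qquad c_{t,k}=\frac{\beta_1^k}{\sum_{l=0}^t\beta_1^l}\cdot\frac{|u_{t-k}|}{\sqrt{\hat v_t}+\gamma}.$$

We have $\hat v_t\ge(1-\beta_2)\beta_2^ku_{t-k}^2$, an estimate familiar from analyses of Adam (Reddi et al., 2018). Hence, coordinatewise,

$$0\le c_{t,k}\le V(1-q)q^k,\qquad|p_t|\le V,\qquad c_{t,0}\ge\frac{(1-\beta_1)|u_t|}{\sqrt{\hat v_t}+\gamma}. \tag{15}$$

### C.2 Lemma

A single coefficient $c_{t,0}$ may vanish. We bound its sum over the window $W_t=\{j\ge0:t-N<j\le t\}$.

**Lemma 11 (Weight on active coordinates).** *If coordinate $i$ is active at step $t$, then $\sum_{j\in W_t}c_{j,0,i}\ge NV_0$.*

*Proof.* We omit the index $i$. Let $Q_t=\sum_{j\le t}\beta_2^{t-j}u_j^2$ and $n_t=\sum_{k=0}^t\beta_2^k\ge1$, so that $\hat v_t=Q_t/n_t$. By the choice of $N$ and activity, the terms of $Q_t$ outside the window sum to at most

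$$\beta_2^N\Gamma^2n_t\le\gamma^2n_t/2\le Q_t/2.$$

For $j\le t$, we have $\hat v_j\le Q_j\le\beta_2^{-(t-j)}Q_t$ and $\gamma^2\le Q_t$. Consequently,

$$\sum_{j\in W_t}\frac{|u_j|}{\sqrt{\hat v_j}+\gamma}\ge\frac12\sum_{j\in W_t}\Big(\frac{\beta_2^{t-j}u_j^2}{Q_t}\Big)^{1/2}\ge\frac12\Big(\sum_{j\in W_t}\frac{\beta_2^{t-j}u_j^2}{Q_t}\Big)^{1/2}\ge\frac1{2\sqrt2}>\frac13.$$

The last inequality in Eq. (15) gives the claim. □

### C.3 Main result

*Proof of Theorem 5.* Since $V_0\le1\le V$, the condition on $\lambda$ implies $\eta\lambda\le1$. Thus $\|w_t\|_\infty\le\|w_0\|_\infty+\eta Vt$ and $\lambda\|w_t\|_\infty\le V_0/2$ for $t\le T$. Each step has $\ell_\infty$ norm at most $2\eta V$, so

$$\|f_{t+1}-f_t\|_1\le r:=2L_\infty\eta V.$$

Smoothness gives

$$F(w_{t+1})\le F(w_t)-\eta\langle f_t,p_t\rangle+\frac{\eta V_0}2\|f_t\|_1+\eta Vr. \tag{16}$$

We first bound the cost of wrong signs. By Lemma 9, for $0\le k\le t$,

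$$\mathbb E\|M_{j(t-k)}-f_t\|_1\le\mathbb E\|D_{t-k}\|_1+kr\le\frac\varsigma{\sqrt B}+(\tau+k)r.$$

Apply Lemma 8 to each sign in $p_t$. Discard the nonnegative terms $\langle c_{t,k},|f_t|\rangle$ with $k\ge1$, and bound the coefficients of the errors by Eq. (15). This gives

$$\mathbb E\langle f_t,p_t\rangle\ge\mathbb E\langle c_{t,0},|f_t|\rangle-2V\Big[\frac\varsigma{\sqrt B}+\Big(\tau+\frac q{1-q}\Big)r\Big].$$

Write $S=\frac1T\sum_{t<T}\mathbb E\langle c_{t,0},|f_t|\rangle$. Summing Eq. (16) yields

$$S\le\frac\Delta{\eta T}+\frac{V_0}2\bar Y+\frac{2V\varsigma}{\sqrt B}+2Vr\Big(\tau+\frac1{1-q}\Big). \tag{17}$$

We next bound $S$ from below. By Lemma 11 and $c_{j,0}\le V$,

$$NV_0\sum_{i\text{ active at }t}|f_{t,i}|\le\sum_{j\in W_t}\langle c_{j,0},|f_t|\rangle\le\sum_{j\in W_t}\langle c_{j,0},|f_j|\rangle+\frac{VrN^2}2.$$

Each $j$ lies in at most $N$ windows. Taking expectations, summing over $t<T$, and dividing by $NT$ gives

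$$V_0(\bar Y-\bar Y_{\rm off})\le S+VrN/2. \tag{18}$$

Combining Eqs. (17) and (18), we obtain

$$\frac{V_0}2\bar Y\le V_0\bar Y_{\rm off}+\frac\Delta{\eta T}+\frac{2V\varsigma}{\sqrt B}+2Vr\tau'.$$

Multiplying by $2/V_0$ proves Eq. (7). With the stated $B$, $\eta$, and $T$, each of its last three terms is at most $\epsilon/3$. □
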